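# THE GRADIENT INEQUALITY AND A REGULAR VALUE THEOREM WITHOUT CONTINUOUS DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ map an open subset of $\mathbb R^n$ into $\mathbb R^k$. Suppose that $F$ is differentiable everywhere and that the $k$-th singular value of its derivative is locally bounded away from zero. The derivative need not be continuous or bounded. We prove that, if $n-k\ne3,4$, the level sets of $F$ are topological manifolds, and $F$ is a fibre bundle whenever it is proper. In the two excluded dimensions we show only that the level sets are homology manifolds whose products with $\mathbb R^2$ are manifolds. The same results hold for locally Lipschitz real functions whose Michel–Penot subgradients are locally bounded away from zero. Consequently, for $n\ne4,5$, the sublevel sets in a convex body of a locally Lipschitz function on $\mathbb R^n$ change homeomorphism type only at levels where a limit of such subgradients satisfies the gradient inequality of mathematical programming.

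## I. Introduction

Let $X\subset\mathbb R^n$ be convex. The inequality

$$(x-x_0)^T\xi\ge0\qquad\text{for all }x\in X, \tag{1}$$

with $\xi=f'(x_0)$, picks out the minimizing points of a differentiable convex function $f$. Without convexity it still locates every level at which the sets $X_c=\{x\in X: f(x)\le c\}$ change their shape. The following is a case of the stability theorem of Guddat, Jongen and Rückmann [12]. (Manifolds are topological throughout, and may be empty.)

**THEOREM 1**

*Assumption:* $X$ is a polytope with nonempty interior and $f$ is continuously differentiable on $\mathbb R^n$. No $x_0\in X$ with $c_0\le f(x_0)\le c_1$ satisfies (1) with $\xi=f'(x_0)$.

*Conclusion:* The sets $X_c$, $c_0\le c\le c_1$, are mutually homeomorphic $n$-manifolds with boundary.

Eisenberg [9] asked what becomes of (1) when the gradient does not exist. For $f(x)=ax+(x^TCx)^{1/2}$ he used the set of tangent planes in its place. He closed by warning that in general the set of tangents is not closed, and by asking for a larger class of pairs $(X,f)$. We take up the corresponding question for Theorem 1.

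There is a difficulty already for differentiable $f$. A differentiable convex function has a continuous gradient [9, Theorem 6]. A nonconvex one may have opposite gradients at arbitrarily close points, and its level sets then need not be graphs in any direction.

Let $K\subset\mathbb R^n$ be open. Call $F:K\to\mathbb R^k$ *admissible* if for each $p\in K$ there is an $L$ such that

$$|F(x)-F(x')|\le L|x-x'|+o(|x-p|+|x'-p|)\qquad\text{as }x,x'\to p. \tag{2}$$

Norms are Euclidean. Everywhere differentiable maps (in the total sense) and locally Lipschitz maps are admissible. So are sums, norms and finite maxima of admissible maps. Every admissible map is continuous.

Put $F_t(w)=(F(p+tw)-F(p))/t$. A *blow-up* of $F$ at $p$ is a locally uniform limit of $F_t$ along a sequence $t\downarrow0$. By (2) and the Arzelà–Ascoli argument, every such sequence has a convergent subsequence, and blow-ups are $L$-Lipschitz. Hence, on any fixed ball and for any $\varepsilon>0$,

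$$\text{for every small enough }t,\ F_t\text{ is within }\varepsilon\text{ of some blow-up.} \tag{3}$$

For a real function $f$, the derivative of Michel and Penot [19] is

$$Df(p;v)=\sup\{T(w+v)-T(w):\ w\in\mathbb R^n,\ T\text{ a blow-up at }p\}.$$

It is sublinear in $v$, because $T(s\,\cdot)/s$ is a blow-up whenever $T$ is and $s>0$. Thus it is the support function of a compact convex set $\partial f(p)$, whose elements we call *tangents*. Where $f$ is differentiable, the gradient is the only tangent. For convex $f$, the tangents are the usual subgradients. A *limit of tangents at $x_0$* is a limit of vectors $\xi_j\in\partial f(x_j)$ with $x_j\to x_0$.

**THEOREM 2**

*Assumption:* $n\ne4,5$, the set $X\subset\mathbb R^n$ is compact and convex with nonempty interior, and $f$ is locally Lipschitz on $\mathbb R^n$. No $x_0\in X$ with $c_0\le f(x_0)\le c_1$ satisfies (1) with $\xi$ a limit of tangents at $x_0$.

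*Conclusion:* The sets $X_c$, $c_0\le c\le c_1$, are $n$-manifolds with boundary. Any one is carried onto any other by a homeomorphism of $\mathbb R^n$.

The convex hull of the limits of tangents is Clarke's generalized gradient [3]. A hypothesis on that hull would supply one direction of descent valid on a whole neighborhood. Theorem 2 takes no convex hull, and such a direction need not exist.

We deduce Theorem 2 from a result on equations. Say that $F$ is *$\sigma$-regular at $p$*, where $\sigma>0$, if there is an $n\times k$ matrix $V$ of operator norm at most 1 such that every blow-up $T$ at $p$ satisfies

$$z^T\bigl(T(w+Vz)-T(w)\bigr)\ge\sigma|z|^2\qquad(w\in\mathbb R^n,\ z\in\mathbb R^k). \tag{4}$$

The matrix $V$ may depend on $p$ in any manner. Two cases are of main interest.

* If $F$ is differentiable at $p$, the condition says that $|\pi^TF'(p)|\ge\sigma|\pi|$ for all $\pi\in\mathbb R^k$. One takes for $V$ the pseudoinverse of $F'(p)$, multiplied by $\sigma$.
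* If $k=1$, it says that $DF(p;v)\le-\sigma$ for some unit vector $v$. Equivalently, all tangents at $p$ have length at least $\sigma$.

An *ENR* is a retract of an open subset of a Euclidean space. It is a *homology $m$-manifold* if its integral local homology groups at every point are those of $\mathbb R^m$. Our principal result is:

**THEOREM 3**

*Assumption:* $F:K\to\mathbb R^k$ is admissible and $m=n-k$. Every point of $K$ has a neighborhood throughout which $F$ is $\sigma$-regular for some fixed $\sigma>0$.

*Conclusion:*

(a) Each level set $M_y=F^{-1}(y)$ is an ENR homology $m$-manifold.

(b) If $m\ne3,4$, then $M_y$ is an $m$-manifold. If $m=3$ or $4$, then $M_y\times\mathbb R^2$ is a manifold.

(c) If $m\ne3,4$ and $F$ is a proper map into an open set $Y\subset\mathbb R^k$, then $F:K\to Y$ is a locally trivial fibre bundle.

For smooth maps these are the regular value theorem and Ehresmann's theorem. For maps that are merely differentiable, the closest results known to us are the following. The case $m=0$ follows from the inverse function theorem for everywhere differentiable maps; see Saint Raymond [21]. Elekes [11] described the level sets of a function of two variables with nonvanishing gradient. The implicit function theorems of Halkin [13] and of Hurwicz and Richter [15] work with a fixed invertible block of the Jacobian. Continuous right inverses are obtained in [10] and [14] under additional hypotheses on the derivative. The weak slope of [6] is defined through deformations and leads to conclusions about homotopy type. None of these gives (b) or (c) when no choice of dependent variables is valid on a neighborhood.

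The proof reduces Theorem 3 to known results of geometric topology. Their use in this way is familiar from metric geometry; see, for example, [17]. A metric space has the *disjoint discs property* if any two continuous maps of the disc $D^2$ into it can be uniformly approximated by maps with disjoint images. Manifolds of dimension at least 5 have this property, also for maps of compact 2-dimensional polyhedra [4]. We quote the other facts that we need.

**Lemma 1.**

(i) An ENR homology $m$-manifold with $m\le2$ is a manifold [1, §V.16].

(ii) Let $m\ge5$. A connected ENR homology $m$-manifold is a manifold if it has the disjoint discs property and some nonempty open subset of it is a manifold. (This combines Quinn's resolution theorem [20] with Edwards' approximation theorem [4], [5].)

(iii) Let $M$ be a closed $m$-manifold with a metric, $m\ne3,4$. For each $\varepsilon>0$ there is a $\delta>0$ with the following property. Let $M'$ be a closed $m$-manifold and let $g:M'\to M$, $g':M\to M'$ be continuous. Suppose $gg'$ is homotopic to the identity with tracks of diameter less than $\delta$, and $g'g$ is homotopic to the identity with tracks whose $g$-images have diameter less than $\delta$. Then $g$ is within $\varepsilon$ of a homeomorphism. (See [2] for $m\ge5$ and [16] for $m=2$. The cases $m\le1$ are elementary.)

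(iv) Let a compact metric space be mapped continuously onto a closed ball of $\mathbb R^k$, with closed manifolds as fibres. Suppose that, for each $y$ and $\varepsilon>0$, all fibres over points near enough to $y$ are carried onto the fibre over $y$ by homeomorphisms moving points less than $\varepsilon$. Then the map is a locally trivial bundle. (This is the theorem of [7], combined with the local contractibility of homeomorphism groups [8].)

## II. Discussion of a Single Level Set

Parts (a) and (b) are local. In this section we therefore assume that $F$ is admissible and $\sigma$-regular throughout $K$. Fix $y$ and write $M=M_y$. Open balls are denoted $B(x,r)$.

**Lemma 2.** Let $\Omega=\{x\in K:\operatorname{dist}(x,\mathbb R^n\setminus K)>4|F(x)-y|/\sigma\}$. There is a continuous map $\rho=\rho_y:\Omega\to M$ with

$$|\rho(x)-x|\le 4|F(x)-y|/\sigma. \tag{5}$$

The proof is in Appendix A. Since $\Omega$ is open and $\rho$ fixes $M$, the set $M$ is an ENR.

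The next lemma, proved in Appendix B, compares $M$ with Euclidean space along a portion of any closed subset.

**Lemma 3.** Let $S$ be a nonempty relatively closed subset of $M$. There exist

* a point $p_0\in S$, an open neighborhood $N$ of $p_0$ in $M$, and a compact set $S_0$ with $N\cap S\subset S_0\subset S$;
* an orthogonal projection $P$ onto an $m$-dimensional subspace, such that $Q=P(N)$ is an open ball of that subspace;
* a continuous map $r:Q\to M$, and a homotopy $h_t:N\to M$ from the inclusion $h_0$ to $h_1=rP$,

such that, with $d(u)=\operatorname{dist}(u,PS_0)$,

$$|h_t(x)-x|\le\tfrac12d(Px)\qquad(x\in N,\ 0\le t\le1). \tag{6}$$

Taking $t=1$ in (6) and projecting gives

$$|Pr(u)-u|\le\tfrac12d(u)\qquad(u\in Q). \tag{7}$$

If $r(u)\in S_0$, the left side of (7) is at least $d(u)$. Therefore

$$r(u)\in S_0\quad\text{implies}\quad d(u)=0\ \text{ and }\ Pr(u)=u. \tag{8}$$

We apply Lemma 3 to three different sets $S$.

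*Proof of Theorem 3(a).* Take $S=\{p\}$ and put $u_0=Pp$. If $x\in N$ and $Px=u_0$, then (6) gives $x=r(u_0)=p$. With (7), this shows that we have maps of pairs

$$(N,N\setminus p)\xrightarrow{\ P\ }(Q,Q\setminus u_0)\xrightarrow{\ r\ }(M,M\setminus p).$$

By (6), their composite is homotopic, as a map of pairs, to the inclusion. The inclusion induces isomorphisms in homology by excision. So $P_*$ is injective.

On a small ball $Q'\subset r^{-1}(N)$ about $u_0$, the straight homotopy from $Pr$ to the inclusion is a homotopy of maps $(Q',Q'\setminus u_0)\to(Q,Q\setminus u_0)$, by (7). So $P_*$ is surjective. Q.E.D.

*Proof of Theorem 3(b).* For $m\le2$, use Lemma 1(i). The assertion for $m=3,4$ follows from the case $m\ge5$ by adding two variables on which $F$ does not depend. Let $m\ge5$.

We first show that points with Euclidean neighborhoods are dense in $M$. Since $K$ may be shrunk, it suffices to find one such point when $M\neq\emptyset$. Take $S=M$ in Lemma 3. Then $N\subset S_0$, so $rP$ is the identity on $N$ by (6). By (8), $Pr$ is the identity on $r^{-1}(N)$. Thus $N$ is homeomorphic to the open subset $r^{-1}(N)$ of $Q$.

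Now let $S$ be the closed set of points of $M$ that have no Euclidean neighborhood. Suppose $S\ne\emptyset$, and apply Lemma 3. We claim that $N$ has the disjoint discs property.

Let $\alpha_1,\alpha_2:D^2\to N$ be continuous, and let $\delta>0$ be small. Put $d_i=d\circ P\alpha_i$ and $\theta(t)=\min(1,\max(0,t))$. Choose maps $\beta_i:D^2\to Q$ with disjoint images and $|\beta_i-P\alpha_i|<\delta$. Define

$$\alpha_i'=\begin{cases} r\bigl(P\alpha_i+\theta(2-d_i/\delta)(\beta_i-P\alpha_i)\bigr)&\text{where }d_i\le2\delta,\\[2pt] h_{\theta(3-d_i/\delta)}(\alpha_i)&\text{where }d_i\ge2\delta.\end{cases}$$

The two expressions agree where $d_i=2\delta$. If $\beta_i$ is close enough to $P\alpha_i$, then (6) and the continuity of $r$ give $|\alpha_i'-\alpha_i|\le2\delta$. In particular $\alpha_i'$ maps into $N$ when $\delta$ is small.

Suppose $\alpha_i'(s)\in S_0$. The second expression cannot apply, for then (6) would give $d(P\alpha_i'(s))\ge d_i(s)/2>0$. So $\alpha_i'(s)=r(u)$, where $u$ is the argument of $r$ in the first expression. By (8), $d(u)=0$. Hence $d_i(s)\le|P\alpha_i(s)-u|<\delta$, and so $u=\beta_i(s)$. Using (8) again,

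$$P\alpha_i'(s)=\beta_i(s).$$

The images of $\beta_1$ and $\beta_2$ are disjoint. Therefore the intersection $C$ of the images of $\alpha_1'$ and $\alpha_2'$ misses $S_0$. It is a compact subset of the manifold $N\setminus S$.

This remaining intersection is removed by general position. Choose compact polyhedral neighborhoods $E_i\subset D^2$ of $(\alpha_i')^{-1}(C)$ that are mapped into $N\setminus S$. Approximate the maps $\alpha_i'|E_i$ by maps into $N\setminus S$ with disjoint images. Use these on smaller open neighborhoods $E_i'$, fixed beforehand, and join them to $\alpha_i'$ inside $E_i$ by linear interpolation followed by $\rho$. The compact set $\alpha_i'(D^2\setminus E_i')$ has positive distance from the other disc. So close enough approximations have disjoint images, and the claim follows.

By Lemma 1(ii), the component of $N$ containing $p_0$ is a manifold. This contradicts $p_0\in S$. Q.E.D.

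## III. A Problem with Variable Right-Hand Side

*Proof of Theorem 3(c).* Take closed balls $B\subset\operatorname{int}B'$, $B'\subset Y$. On the compact set $F^{-1}(B')$ the map $F$ is uniformly continuous, and one value of $\sigma$ serves at all points. Apply Lemma 2 on the open set $F^{-1}(\operatorname{int}B')$, whose complement has positive distance from $F^{-1}(B)$.

For $y,y'\in B$ close together, the maps

$$g=\rho_y|M_{y'},\qquad g'=\rho_{y'}|M_y$$

are defined and move points by at most $4|y-y'|/\sigma$. In particular the fibres over $B$ are all empty or all nonempty. In the latter case they are closed manifolds, by (b).

For $x\in M_y$, the segment from $x$ to $gg'(x)$ has length at most $8|y-y'|/\sigma$. Thus $|F-y|$ tends to zero uniformly on these segments as $y'\to y$. Applying $\rho_y$ to them gives a homotopy in $M_y$ from the identity to $gg'$. By (5), its tracks are uniformly small. The same argument with $\rho_{y'}$ applies to $g'g$, and the $g$-images of those tracks are small because $g$ moves points little.

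By Lemma 1(iii), for $y'$ near $y$ there is a homeomorphism $M_{y'}\to M_y$ that moves points as little as we please. Lemma 1(iv) completes the proof. Q.E.D.

We turn to inequalities. Given $g=(g_1,\dots,g_l)$, write $X(b)=\{x:g(x)\le b\}$ and $e=(1,\dots,1)$. Consider the following approximate multiplier relations:

$$\begin{gathered} x\in X(b+\varepsilon e),\qquad \xi_i\in\partial g_i(x),\qquad \pi\ge0,\qquad \textstyle\sum\pi_i=1,\\ \pi_i=0\ \text{ if }\ g_i(x)\le b_i-\varepsilon,\qquad \bigl|\textstyle\sum\pi_i\xi_i\bigr|<\sigma. \end{gathered} \tag{9}$$

**THEOREM 4**

*Assumption:* $n\ne4,5$ and $g$ is admissible on $\mathbb R^n$. For some $\varepsilon,\sigma>0$, the set $X(b+\varepsilon e)$ is bounded and (9) has no solution.

*Conclusion:* Whenever $\max_i|b_i'-b_i|<\varepsilon$, the set $X(b')$ is an $n$-manifold with boundary, and it is the image of $X(b)$ under a homeomorphism of $\mathbb R^n$.

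*Proof.* The vectors $b'$ in question form an open cube, and any two of them lie strictly below a third. So it suffices to compare $X(b')$ and $X(b'')$ when both vectors are in the cube and $b_i'<b_i''$ for all $i$. Put

$$f=\max_i\frac{g_i-b_i'}{b_i''-b_i'},\qquad b(t)=b'+t(b''-b').$$

Then $\{f\le t\}=X(b(t))$. Let $I\supset[0,1]$ be an open interval on which $b(t)$ stays in the cube, and let $K=f^{-1}(I)$. The map $f:K\to I$ is proper.

Let $x\in K$. Then $x\in X(b+\varepsilon e)$, and each index attaining the maximum has $g_i(x)>b_i-\varepsilon$. The convex hull of the corresponding sets $\partial g_i(x)$ has distance at least $\sigma$ from the origin. Hence some unit vector $v$ satisfies $Dg_i(x;v)\le-\sigma$ for all these indices. A blow-up of a maximum is a maximum of blow-ups of its active terms, so $Df(x;v)\le-\sigma/(2\varepsilon)$.

Theorem 3 applies with $m=n-1$. A bundle over an interval is trivial, so $K$ is homeomorphic to $M\times I$, where $M$ is a closed $(n-1)$-manifold and $f$ is the second coordinate. Thus $\{f\le0\}$ is a manifold with boundary. Choose an increasing homeomorphism of $I$ that sends 0 to 1 and is the identity outside a compact subinterval. It induces a compactly supported homeomorphism of $K$. Extended by the identity, this carries $X(b')$ onto $X(b'')$. Q.E.D.

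*Proof of Theorem 2.* Assume that $0$ is interior to $X$. Let $g_1=f$, let $g_2$ be the gauge of $X$, and let $b=(c,1)$ with $c_0\le c\le c_1$. Then $X(b)=X_c$.

Suppose (9) were solvable with $\varepsilon=\sigma=1/j$ for every $j$. All its variables are bounded. In the limit we obtain $x_0\in X$, a limit of tangents $\xi$ of $f$ at $x_0$, a subgradient $\eta$ of $g_2$ at $x_0$, and weights $\pi_1,\pi_2\ge0$ of sum 1, with

$$\pi_1\xi+\pi_2\eta=0.$$

Moreover $f(x_0)=c$ if $\pi_1>0$, and $g_2(x_0)=1$ if $\pi_2>0$. In the latter case $\eta\ne0$ and $(x-x_0)^T\eta\le0$ on $X$. It follows that $\pi_1>0$ and that $\xi$ satisfies (1), contrary to assumption.

Thus Theorem 4 applies at each $c\in[c_0,c_1]$. The conclusion follows because this interval is connected. Q.E.D.

## IV. Concluding Remarks

**A.** Limits of tangents cannot be replaced by tangents in Theorem 2, nor can the local uniformity of $\sigma$ be dropped from Theorem 3. (Compare the branch points in [11].) Let

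$$f(x_1,x_2)=x_2\,\frac{x_2^2-x_1^4}{x_2^2+x_1^4},\qquad f(0)=0.$$

This function is locally Lipschitz. It is differentiable everywhere, with $f'(0)=(0,1)$, since $|f-x_2|\le x_1^2$. Its zero set consists of the curves $x_2=0$ and $x_2=\pm x_1^2$, and $\partial f/\partial x_2=\pm1$ on them. Elsewhere the gradient is nonzero because $x_1\,\partial f/\partial x_1+2x_2\,\partial f/\partial x_2=2f$. For $X=[-1,1]\times[-2,2]$, the gradient therefore violates (1) at every point of level 0. Yet the origin is a cut point of $X_0$.

**B.** Under the hypotheses of Theorem 3, level sets need not be graphs. Twist the unit disc of the complex plane by $z\mapsto e^{i\theta(|z|)}z$, where $\theta$ is smooth, equals $3\pi$ near 0 and vanishes near 1. Let $\Phi$ be a rescaled copy of this twist on each disc of centre $2^{-j}$ and radius $8^{-j}$, $j\ge1$, and the identity elsewhere.

Then $f=\operatorname{Im}\Phi$ is Lipschitz and differentiable everywhere, and its gradient is bounded away from zero. In each disc the gradient takes both values $(0,\pm1)$, so Clarke's generalized gradient at the origin contains 0. Every line through the centre of a disc meets the zero set more than once within that disc.

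**C.** We have not decided whether Theorem 3(b), (c) hold in full for $m=3,4$. This is the reason for excluding $n=4,5$ from Theorems 2 and 4. Lemmas 2 and 3 hold in every dimension, but the disjoint discs argument requires $m\ge5$.

**D.** Part (c) was proved only for proper maps. It would be of interest to show that, without properness, $F$ becomes a linear projection near each point after a topological change of variables.

## APPENDIX A
## Proof of Lemma 2

The constructions by successive skeleta below are in the manner of Michael [18]. What must be supplied is the local connectivity they require. We obtain it by an induction over all Lipschitz perturbations at once. Sets such as $\{g<\phi\}$ are understood as subsets of the domain of $g$, and all maps of discs and spheres are continuous.

**Lemma 4.** Let $W$ be bounded and open. Let $g:W\to\mathbb R$ be admissible, and $\sigma$-regular throughout an open set $G\supset\{g\ge0\}$. Let $\phi:\mathbb R^n\to[0,\infty)$ be $\lambda$-Lipschitz and vanish outside $W$, where $0<\lambda<\sigma$. Then, for each $j\ge0$, every map

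$$\gamma_0:(D^j,\partial D^j)\to(\{g<\phi\},\{g<0\})$$

is homotopic in $\{g<\phi\}$, with the boundary fixed, to a map into $\{g<0\}$.

*Proof.* Assume the lemma, for all data, in dimensions less than $j$. For $j=0$ nothing is assumed and Step 1 is vacuous.

*Step 1. Given $p\in G$ and $a>0$, there is an $r>0$ such that, for every $\lambda$-Lipschitz $\chi$ and every $0\le i<j$, each map $S^i\to\{g<\chi\}\cap B(p,r)$ extends to a map $D^{i+1}\to\{g<\chi\}\cap B(p,a)$.*

Put $\varepsilon=(\sigma-\lambda)/2$. Take $L$ from (2), take a unit vector $v$ with $Dg(p;v)\le-\sigma$, and put $\Lambda=2(L+\lambda)/\varepsilon$. Choose $r$ so small that $B=B(p,(\Lambda+2)r)$ lies in $G\cap B(p,a)$. By (3), we may also require that there be an $L$-Lipschitz function $g_0$ with

$$|g-g_0|\le\varepsilon r/2\ \text{ on }B,\qquad g_0(x+tv)\le g_0(x)-\sigma t\quad(x\in\mathbb R^n,\ t\ge0).$$

None of these choices depends on $\chi$.

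On $B(p,2r)$, apply the induction hypothesis to the $2\varepsilon$-regular function $g-\chi+\varepsilon r$ and the $\varepsilon$-Lipschitz function $\varepsilon\min(r,(2r-|x-p|)_+)$. Treating the cells of $S^i$ in turn, we deform the given map within $\{g<\chi\}\cap B(p,2r)$ to one on which $g-\chi<-\varepsilon r$.

Put $h=g_0-\chi$. The new image lies in $B\cap\{h<-\varepsilon r/2\}$, which is contained in $\{g<\chi\}$. Translate it by $tv$, $0\le t\le\Lambda r$. It stays in $B$, and $h$ decreases by at least $2\varepsilon t$. At the end it lies in the ball $B(p+\Lambda rv,2r)$, and on it

$$h<-\varepsilon r/2-4(L+\lambda)r.$$

Since $h$ is $(L+\lambda)$-Lipschitz, $h<-\varepsilon r/2$ on that entire ball. Contract the map there.

*Step 2.* Choose $\mu>0$ such that $g<\phi-\mu$ on $\gamma_0(D^j)$ and $g<-\mu$ on $\gamma_0(\partial D^j)$. Let $\Gamma$ be the set of maps $D^j\to\{g<\phi-\mu\}$ that are homotopic to $\gamma_0$ in $\{g<\phi\}$ with the boundary fixed. Put

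$$b=\inf_{\gamma\in\Gamma}\ \max g\circ\gamma.$$

It suffices to show $b<0$. Suppose $b\ge0$.

For $0\le\eta\le\mu/2$, let $E_\eta=\{|g-b|\le\eta,\ g\le\phi-\mu\}$. These are closed subsets of the compact set $\{\phi\ge\mu/2\}\subset W$. They are nonempty for $\eta>0$ and decrease to $E_0$. So $E_0$ is a nonempty compact subset of $G\cap\{g<\phi\}$.

Choose $a_j>0$ with $B(p,a_j)\subset\{g<\phi\}$ for all $p\in E_0$. A finite covering makes the radius in Step 1 uniform over $E_0$. We can therefore choose $a_j>\dots>a_0>0$ so that, for $p\in E_0$, $i<j$ and every $\lambda$-Lipschitz $\chi$, maps of $S^i$ into $\{g<\chi\}\cap B(p,2a_i)$ extend over $D^{i+1}$ in $\{g<\chi\}\cap B(p,a_{i+1})$.

By regularity, each $p\in E_0$ has a point $p'\in W$ with $|p'-p|<a_0/2$ and $g(p')+\lambda|p'-p|<g(p)=b$. By compactness there are $0<\delta<a_0/4$ and $0<\eta<\mu/2$ such that every $x$ at distance less than $\delta$ from $E_0$ has a point $x'\in W$ with

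$$|x'-x|<a_0/2,\qquad g(x')<b-\eta,\qquad g(x')+\lambda|x'-x|<g(x). \tag{10}$$

Decrease $\eta$ so that every point of $E_\eta$ is at distance less than $\delta$ from $E_0$.

Take $\gamma\in\Gamma$ with $\max g\circ\gamma<b+\eta$, and put $\chi=\min(\phi-\mu,\,b-\eta)$. Triangulate $D^j$ so that the image of each simplex has diameter less than $\delta$. Call a closed simplex *low* if $g\circ\gamma<b-\eta$ throughout it, and *high* otherwise. The low simplices form a subcomplex containing $\partial D^j$. The image of a high simplex $s$ meets $E_\eta$, so $\gamma(s)\subset B(p_s,2\delta)$ for some $p_s\in E_0$.

We construct $\gamma':D^j\to\{g<\chi\}$, equal to $\gamma$ on low simplices, and mapping each high $i$-simplex $s$ into $B(p_s,a_i)$. At a high vertex with image $x$, use the point $x'$ of (10). It lies in $\{g<\chi\}$ because $\phi$ is $\lambda$-Lipschitz. Suppose $\gamma'$ is defined on the $i$-skeleton, and let $s$ be a high $(i+1)$-simplex. Each high face $s'$ of $s$ has $|p_{s'}-p_s|<4\delta<a_0$. Hence $\gamma'(\partial s)\subset B(p_s,2a_i)$, and $\gamma'$ extends over $s$ as required.

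The straight homotopy from $\gamma$ to $\gamma'$ is constant on low simplices. On a high simplex $s$ it stays in $B(p_s,a_j)\subset\{g<\phi\}$. So $\gamma'\in\Gamma$, although $\max g\circ\gamma'<b-\eta$. This is a contradiction. Q.E.D.

*Proof of Lemma 2.* Put $f=|F-y|$. If $f(p)>0$, the blow-ups of $f$ at $p$ are the functions $z^TT$, where $z=(F(p)-y)/f(p)$ and $T$ is a blow-up of $F$. By (4), $Df(p;-Vz)\le-\sigma$. Thus $f$ is $\sigma$-regular on $\{f>0\}$.

We first construct a continuous $H:\Omega\to K$ with

$$|H(x)-x|\le2f(x)/\sigma,\qquad f(H(x))\le f(x)/2. \tag{11}$$

For $x\in\Omega\setminus M$ put

$$W_x=B\Bigl(x,\frac{3f(x)}{2\sigma}\Bigr),\qquad c_x=\frac{f(x)}3,\qquad \phi_x(u)=c_x+\Bigl(\frac{3f(x)}4-\frac\sigma2|u-x|\Bigr)_+.$$

Since $\phi_x(x)>f(x)$, some ball $B(x,r_x)$ lies in $W_x\cap\{f<\phi_x\}$. Choose an open neighborhood $O_x\subset B(x,r_x/2)$ of $x$ in $\Omega\setminus M$ such that

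$$W_x\subset B(u,2f(u)/\sigma)\quad\text{and}\quad c_x\le f(u)/2\qquad(u\in O_x). \tag{12}$$

Take a locally finite partition of unity $(\beta_i)$ on $\Omega\setminus M$, with $\beta_i$ supported in $O_{x_i}$. Its nerve has as simplices the finite sets $s$ of indices whose functions $\beta_i$ are simultaneously positive somewhere. For each such $s$, let $W_s$ be the union of the $W_{x_i}$, $i\in s$, and let $c_s$, $\phi_s$ be the corresponding maxima. Put

$$A_s=W_s\cap\{f<\phi_s\},\qquad B_s=W_s\cap\{f<c_s\}.$$

Both sets increase with $s$. Lemma 4 applies to the pair $(A_s,B_s)$, with $g=f-c_s$, $\phi=\phi_s-c_s$ and $\lambda=\sigma/2$.

Let $\ell_0$ map the nerve into $\mathbb R^n$, affinely on simplices, with $i\mapsto x_i$. If $i\in s$ has the largest $r_{x_i}$, then all vertices of $s$ are sent into $B(x_i,r_{x_i})$. Hence $\ell_0(s)\subset A_s$.

By induction on the dimension of $s$, we construct a homotopy $\ell_t$ with $\ell_t(s)\subset A_s$ and $\ell_1(s)\subset B_s$. At each stage the homotopy is already given on the disc $(s\times\{0\})\cup(\partial s\times[0,1])$. It maps that disc into $A_s$ and its boundary into $B_s$. Lemma 4 extends it over $s\times[0,1]$, with $s\times\{1\}$ going into $B_s$.

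Let $H(x)$ be the image under $\ell_1$ of the point with barycentric coordinates $\beta_i(x)$. This is continuous by local finiteness, and (12) gives (11). On $M$ put $H(x)=x$. Continuity there follows from (11).

By (11), $H$ maps $\Omega$ into itself, and $|H^{i+1}(x)-H^i(x)|\le2^{1-i}f(x)/\sigma$. The iterates therefore converge locally uniformly to a continuous map $\rho$ satisfying (5). By the definition of $\Omega$ we have $\rho(x)\in K$, and so $f(\rho(x))=0$. Q.E.D.

## APPENDIX B
## Proof of Lemma 3

Assume $y=0$, and put $\tau=\sigma/2$. For a positive integer $L$ define

$$C=2(1+L/\tau),\qquad C_1=2+(2L+6C)/\tau,\qquad C_2=LC_1+3C,$$

$$\varepsilon=\min\bigl\{\tau/4,\ (2C_1+8C_2/\sigma)^{-1}\bigr\}.$$

Note that $\varepsilon\le1/4$.

*Step 1. A uniform portion of $S$.* We use the Baire category theorem, as is customary in the study of derivatives. Let $V$ be a rational $n\times k$ matrix of norm at most 1, and let $j$ be a positive integer. Let $S(V,L,j)$ consist of the points $p\in S$ at distance at least $2/j$ from $\mathbb R^n\setminus K$ such that, for $0<t\le1/j$ and $x,x'\in\bar B(p,t)$,

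$$|F(x')-F(x)|\le L|x'-x|+\varepsilon t, \tag{13}$$

$$z^T(F(x')-F(x))\ge\tau|z|^2-\varepsilon t|z|\qquad\text{whenever }x'=x+Vz. \tag{14}$$

These countably many sets are closed in $S$, by the continuity of $F$. They also cover $S$. Indeed, given $p$, take an integer $L$ for which (2) holds, and take $V$ within $\tau/L$ of the matrix in (4). Then (4) holds for $V$ with $\tau$ in place of $\sigma$, and (3) gives (13) and (14) for small $t$.

The space $S$ is locally compact. By Baire's theorem there are $V,L,j$, a point $p_0\in S$ and a radius $0<a\le1/(3j)$ such that

$$S_0=S\cap\bar B(p_0,a)\subset S(V,L,j).$$

The set $S_0$ is compact. By (14), $V$ is injective. Let $P$ be the orthogonal projection onto $(\operatorname{range}V)^\perp$, and let $Q$ be the open ball of that subspace with centre $Pp_0$ and radius $a/C$. Put

$$N=\{x\in M\cap B(p_0,a):Px\in Q\}.$$

Then $N\cap S\subset S_0$, and $d(u)<a/C$ for $u\in Q$.

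*Step 2. For $p\in S_0$ and $x\in M$ with $|x-p|\le1/j$,*

$$|x-p|\le C|Px-Pp|. \tag{15}$$

Write $x=p+w+Vz$, where $w=P(x-p)$, and let $t=|x-p|>0$. Since $F(x)=F(p)=0$, inequalities (14) and (13) give

$$\tau|z|\le|F(p+w)|+\varepsilon t\le L|w|+2\varepsilon t.$$

Hence $t\le|w|+|z|\le(1+L/\tau)|w|+t/2$, which is (15).

*Step 3. $P(N)=Q$.* Let $u\in Q$ and $d=d(u)$. Choose $p\in S_0$ with $|u-Pp|=d$. We find $x\in M$ with $Px=u$ and $|x-p|\le Cd$. If $d=0$, take $x=p$.

Otherwise put $x'=p+u-Pp$ and $t=Cd$. For $|z|\le(C-1)d$, the point $x'+Vz$ lies in $\bar B(p,t)$. For $|z|=(C-1)d$, inequalities (13) and (14) give

$$z^TF(x'+Vz)\ge|z|\,d\,\bigl(\tau(C-1)-L-2\varepsilon C\bigr)=|z|\,d\,C\,(\tau/2-2\varepsilon)\ge0.$$

By Brouwer's theorem, $F(x'+Vz)=0$ for some $z$ with $|z|\le(C-1)d$. This gives $x$.

In either case $|x-p_0|<2a$. Applying (15) at $p_0$ gives $|x-p_0|<a$, so $x\in N$.

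*Step 4. The points of $N$ lying nearly over $u$ are close together.* With $u,d,p$ as above, let $Z(u)$ be the convex hull of

$$\{x\in N:|Px-u|\le\varepsilon d\}.$$

By (15), $Z(u)\subset\bar B(p,2Cd)$. In particular $Z(u)=\{p\}$ if $d=0$.

Let $d>0$, and let $x_1,x_2$ be two of the generating points. Write $x_2=x_1+w+Vz$ with $w=P(x_2-x_1)$, so that $|w|\le2\varepsilon d$. Use (13) and (14) with $t=3Cd<1/j$. They give

$$\tau|z|\le|F(x_1+w)|+\varepsilon t\le(2L+6C)\varepsilon d.$$

Thus $Z(u)$ has diameter at most $C_1\varepsilon d$. By (13), $|F|\le C_2\varepsilon d$ on $Z(u)$.

Points of $Z(u)$ have distance greater than $1/j$ from $\mathbb R^n\setminus K$, while $4C_2\varepsilon d/\sigma\le d/2<1/j$. So $Z(u)\subset\Omega$. By (5) and the choice of $\varepsilon$,

$$|\rho(x')-x|\le(C_1+4C_2/\sigma)\,\varepsilon d\le\tfrac12d(u)\qquad(x,x'\in Z(u)). \tag{16}$$

This also holds when $d=0$.

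*Step 5. Construction of $r$ and $h_t$.* By Step 3, the open sets

$$\{u\in Q:|Px-u|<\varepsilon d(u)\},\qquad x\in N,$$

cover $Q\setminus PS_0$. Averaging the points $x$ with a subordinate locally finite partition of unity gives a continuous map $s$ on $Q\setminus PS_0$ with $s(u)\in Z(u)$. For $u\in Q\cap PS_0$, let $s(u)$ be the single point $p$ of $Z(u)$. At such a point, (15) gives $|s(u')-p|\le2C|u'-u|$ for all $u'\in Q$. So $s$ is continuous on $Q$.

Define

$$r=\rho\circ s,\qquad h_t(x)=\rho\bigl((1-t)x+t\,s(Px)\bigr).$$

Both $x$ and $s(Px)$ belong to the convex set $Z(Px)$. Hence $h_t$ is well defined, and (16) gives (6). Finally, $h_0$ is the inclusion and $h_1=rP$. Q.E.D.
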